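# Escaping Latent Traps by Flooding: Sublogarithmic Travel Overhead on Arbitrary Reversible State Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent goal cost can trap a planner, and episodic memory frees it by filling the trap. The number of states that must be filled is not the number of moves needed, because the cheapest unfilled state may be far from the agent. We bound the moves on every finite undirected state graph, with any fixed cost, for an agent that recognises states exactly, sees the costs of its neighbours, and has unrestricted memory and computation. Suppose greedy best-first search reaches the goal after $n$ states. We give a randomised planner that reaches it in

$$O\big(n\sqrt{\log n\,\log\log n}\big)$$

expected moves, and a deterministic planner that needs $O(n\log^7 n)$. Neither bound depends on the depth of the traps, the distance to their exits, the degrees or the cycles of the graph. Both planners only compare costs. The best published bounds, obtained for heap-ordered trees and with small memory, are $O(n\log^3 n)$ with randomisation and $n\exp(O(\sqrt{\log n}))$ without. We do not show that our bounds are tight.

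## 1 Introduction

Planners built on latent world models rank states by their distance to a goal latent. This distance ignores obstacles, so it has local minima. Zhao et al. (2026) call the resulting basins *latent traps*, and escape them with Episodic Kernel Repulsion (EKR), which raises the cost of visited states.

Their analysis bounds the time spent in a trap by its packing number. It assumes that, at every step in the trap, one of the current candidate plans already leaves it and is only slightly more expensive than staying. This excludes deep traps and traps wider than the planning horizon. It leaves open whether memory yields an escape time close to the volume of the trap in general.

The natural benchmark is *flooding*: always take the cheapest state adjacent to those already taken. Flooding fills each basin and spills over its lowest exit. An agent cannot follow it move for move. On two corridors with interleaved costs, flooding $n$ states takes $\Theta(n^2)$ moves. To save travel, the agent must explore ahead without knowing whether the flood will ever get there.

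Karp, Saks and Wigderson (1986) studied this tension on heap-ordered trees. Cycles and local minima add two difficulties. Searches started in different places can run into the same states, so their results do not add up. Also, a region first entered over a high pass can later be reached over a lower one, so partial searches do not reveal the flooding order.

**Contributions.** All results are for the model of Section 3.1.

- **Problem.** We measure escape against the flooding order, which needs no assumption on the depth or shape of a trap.
- **Method.** A *race* between parts of the frontier turns overlapping searches into progress. A *compression* step reduces a large frontier to polylogarithmically many parts in $O(\log\log n)$ sweeps. Searches with heavy-tailed budgets limit how often the agent must cross the same ground.
- **Guarantees.** The expected travel overhead is $O(\sqrt{\log n\log\log n})$ on every graph (Theorem 4.1). Without randomisation it is polylogarithmic (Theorem 4.2).

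## 2 Related Work

**Best-first search with a moving agent.** Flooding is greedy best-first search (Doran and Michie, 1966), known in physics as invasion percolation (Wilkinson and Willemsen, 1983). Real-time search (Korf, 1990) and PHA* (Felner et al., 2004) also account for the agent's position. Bouchard et al. (2020) search the ball of radius $d$ with overhead $O(\log d)$. Their order is graph distance rather than an arbitrary cost.

**Explorable heap selection.** The closest work treats binary trees whose costs increase away from the root. Karp et al. (1986) visit the $n$ cheapest vertices in $n\exp(O(\sqrt{\log n}))$ moves. Borst et al. (2023) achieve $O(n\log^3 n)$ expected moves with logarithmic space. We take the use of recursive searches and threshold tests from Karp et al. From Borst et al. we take the observation that a threshold found in one random subtree gives vertices of the other subtrees cheaply. We know of no published extension to graphs with cycles and arbitrary costs.

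**Selection and cut-offs.** Giving each of $a$ lists a share proportional to $1/a$ goes back to Frederickson and Johnson (1982), and sampled pivots to Floyd and Rivest (1975). Our random budgets are in the spirit of the restart schedules of Luby et al. (1993). Compression adapts the Calderón–Zygmund stopping time and the Vitali covering argument. Helmert et al. (2019) search over numerical thresholds, so their bounds depend on the precision of the costs. Ours do not.

## 3 Method

### 3.1 Problem formulation

States form a finite connected undirected graph $G=(V,E)$ with cost $c:V\to\mathbb R$, for example the latent distance to the goal. Ties are broken by state names, so we take $c$ to be injective. We assume:

- **(A1)** A move crosses one edge, in either direction, deterministically.
- **(A2)** On visiting a vertex, the agent learns the names and costs of its neighbours. It knows nothing else about $G$.
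- **(A3)** $G$ and $c$ are fixed before the agent tosses any coins.

Only moves are counted. The *flooding order* starts at the agent's position $v_1$, and $v_{i+1}$ is the cheapest vertex outside $\{v_1,\dots,v_i\}$ that is adjacent to this set.

### 3.2 Floods, commits and sweeps

A *configuration* $(X,F)$ consists of a blocked set $X$ and a *frontier* $F\subseteq V\setminus X$. To *commit* a set $Z$ is to replace $X$ by $X\cup Z$, and $F$ by $(F\cup N(Z))\setminus(X\cup Z)$, where $N(Z)$ is the set of neighbours of $Z$. The *flood* of a configuration is the sequence obtained by repeatedly committing the cheapest frontier vertex. Our planners commit only visited vertices.

For $F'\subseteq F$ we use the following notation.

- $B_\theta(F')$ is the union of those components of $G[\{v\notin X:c(v)<\theta\}]$ that meet $F'$. We call such a set a *pocket*.
- The *$b$-list* of $F'$ consists of the first $b$ vertices of the flood of $(X,F')$.
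- $\theta(F',b)$ is the largest cost in the $b$-list, or $\infty$ if that flood has fewer than $b$ vertices.

We commit only pockets and prefixes of the current flood. Neither changes the order of the remaining vertices (Lemma A.1).

A set *covers* a vertex if it contains that vertex or one of its neighbours. Both planners solve the following task recursively.

> **Flood$(T,X,F,m)$.** The agent stands in a connected set $T$ of visited vertices that covers $F$. It must visit the first $m$ vertices of the flood of $(X,F)$, or all of them if there are fewer, and return.

Having visited these vertices, the agent can compute their order. A recursive call works on its own copy of the configuration.

The basic physical operation is a *sweep*. Let a connected visited set $S$ cover sets $F_i\subseteq F$, and let $b_i$ be budgets. The agent tours a spanning tree of $S$. At each vertex of $F_i$ it continues a depth-first search below $\theta$ for index $i$, until that index has found $b_i$ vertices. In $O(|S|+\sum_i b_i)$ moves, this tests for every $i$ whether $|B_\theta(F_i)|<b_i$. If the test passes, the whole pocket has been visited.

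### 3.3 Racing the frontier

A *race* has a quota $q$, a bound $U$, and a *core* $Y$ of visited vertices. Frontier vertices cheaper than $U$ are *active*. They are organised into *groups*.

- Each component of $G[Y]$ that covers an active vertex is a group. The component is its *body*, and the active vertices it covers are its *seeds*.
- Each active vertex not covered by $Y$ is a group by itself, and is both body and seed.

Components that cover no active vertex are deleted from $Y$. Let $a$ be the number of groups and $F_j$ the seeds of group $j$.

A *round* chooses a length $b$ and a group $i$, and visits the $b$-list $\Lambda$ of $F_i$. This takes a recursive call on the body if $b\ge2$. If $b=1$, the list is just the cheapest seed. Put $\theta_j=\theta(F_j,b)$ and $\theta=\min(\theta_i,U)$. A sweep then tests whether $|B_\theta(F)|<q$.

- **Advance**, if the test passes. Commit $B_\theta(F)$, together with $\Lambda$ if $\theta_i<U$. Add the committed vertices to $Y$.
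- **Cut**, if it fails. Set $U\leftarrow\theta$. Test every group with budget $b$, and commit the pockets $B_\theta(F_j)$ of those that pass.

The *rank* of a round is the position of $\theta_i$ among $\theta_1,\dots,\theta_a$ in increasing order, with ties broken in a fixed way. Let $M$ count the vertices committed by advances. The race stops when $M\ge q$ or $a\le1$.

Let $U_q$ be the cost of the $(q+1)$-th cheapest frontier vertex, or $\infty$ if there is none.

### 3.4 The deterministic planner

Fix $k\ge4$ with $m\le2^k$. The case $m=1$ is immediate. Otherwise run two *stages*, with quotas $q=\lceil m/2\rceil$ and $q=\lfloor m/2\rfloor$.

A stage is a race started from $U=U_q$ and $Y=\emptyset$. Each round uses

$$b=\max\{1,\lfloor q/(k^3a)\rfloor\}.$$

It computes the $b$-lists of all groups and chooses the group of rank $a+1-\lceil a/k\rceil$. If the race stops with $a=1$ and $M<q$, the stage ends with a recursive call on the remaining group, of length $q-M$.

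After a stage, the planner discards that stage's commits. It commits exactly the first $q$ vertices of the flood and adds them to $T$.

### 3.5 Compressing the frontier

A race among $a$ groups can take about $\log a$ sweeps. Compression first reduces $a$ to a polynomial in $k$.

Its input is a power of four $s\ge64$, the quota $q=s/64$, and a bound $U$ with $|B_U(F)|\ge q$. There are at most $q$ active vertices, covered by a connected visited set $S$ of size at most $s$. If $s<k^{12}$, compression returns $Y=Q=\emptyset$. Otherwise it proceeds as follows.

**1. Cells.** Walk through $S$ and the active vertices, padding the walk to $4s$ positions. Assign each active vertex to its first position. Let $\rho_0$ be the largest power of two with $\rho_0\le s/k^{12}$.

A *cell* $D$ is a dyadic interval of positions of length $\rho\le\rho_0$, identified with its connected set of vertices. It is a *top* cell if $\rho=\rho_0$. Let $F_D$ be the active vertices assigned to $D$. Let $\hat D$ be the parent cell of $D$, or $D$ itself if it is a top cell.

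**2. Candidates.** The *candidates* of $D$ are $\theta(F_D,i\rho)$ for $i=1,\dots,k^2$. For each length $\rho$, sample $k^3$ cells uniformly and independently. Compute their candidates with the deterministic planner.

Call $\theta$ *low* if $|B_\theta(F)|<q$, and *high* otherwise. By binary search with sweeps, find the largest low sampled candidate $\theta^-$, taking $-\infty$ if there is none. Also find $\theta^+$, the minimum of $U$ and the high sampled candidates.

**3. Leaves.** Let $Q=B_{\theta^-}(F)$ and $Q_D=B_{\theta^-}(F_D)$. If $\theta^-$ is finite, let $p$ be the vertex of that cost. Visit $Q$ and $p$.

A cell *touches* $p$ if $p\in F_D\cup N(Q_D)$. It is *heavy* if it touches $p$ or $|Q_D|\ge k^2\rho$, and *light* otherwise. Starting from the top cells, repeatedly split heavy cells of length greater than one. The unsplit cells are the *leaves*. Let $\mathcal H$ be the set of all heavy cells encountered.

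**4. Pruning.** Commit $Q$ and set $U\leftarrow\theta^+$. For each light leaf $D$, test the frontier vertices in $F_D\cup N(Q_D)$ at threshold $U$ with budget $\rho$. Commit the pockets of the leaves that pass. The other light leaves *fail*.

**5. Core.** For each length $\rho$, consider the cells of $\mathcal H$ with $|Q_D|\ge k^2\rho$. Choose a maximal family of them with pairwise disjoint sets $Q_D$, and call its members *centres*. Let $Y$ consist of $Q$, $p$, and the sets $\hat D$ of all centres and failed leaves.

If $|Y\setminus Q|>s/k$, undo these changes and repeat with fresh samples.

### 3.6 The randomised planner

Fix $k\ge k_0$ with $m+|T|\le2^k$, where $k_0\ge128$ is an absolute constant. The same $k$ is used throughout the recursion. Put

$$\ell=\lceil\log_2k\rceil,\qquad L=\lceil\sqrt{k\ell}\rceil,\qquad \pi=\ell/L .$$

The planner keeps an *anchor*, initially its own position, and a *scale* $s$, initially $64$. It repeats the following *epoch*, which starts and ends at the anchor. In each epoch $q=s/64$.

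**1. Select.** Among connected visited sets of size at most $s$ that contain the anchor, let $S$ cover the longest initial segment of the frontier, ordered by cost. Let $K$ be the cost of the next frontier vertex, or $\infty$ if there is none.

If $|B_K(F)|<q$, commit this pocket, set $s\leftarrow4s$, and end the epoch. We call such an epoch an *ascent*.

**2. Compress.** Set $U=\min(K,U_q)$ and run compression, obtaining $U$, $Y$ and $Q$.

**3. Race.** In each round choose a uniformly random group, and use

$$b=\max\{1,\lfloor\mu/(100a)\rfloor\},\qquad \mu=|Q|+s/k+M .$$

**4. Long shot.** Run this step only if $a=1$ and $M<q$. Draw $J\in\{0,\dots,L\}$ with $\Pr[J\ge j]=\pi2^{-j}$ for $1\le j\le L$. If $|B_U(F)|\le2^Js$, commit this pocket.

Otherwise visit and commit the cheapest frontier vertex, and make it the anchor. We call such an epoch a *descent*.

**5. Rescale.** Set $s\leftarrow\max(s/4,64)$.

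After every step and every round, the planner checks whether the first $m$ vertices of the flood are committed. If so, it stops and walks back to its starting point.

## 4 Guarantees

Start from $T=F=\{v_1\}$ and $X=\emptyset$. Run either planner for $m=1,2,4,\dots$, each time with the least admissible $k$.

**Theorem 4.1 (Randomised flooding).** Assume (A1)–(A3). For every $n$ with $16\le n\le|V|$, the randomised planner visits $v_1,\dots,v_n$ within $O(n\sqrt{\log n\log\log n})$ expected moves.

**Theorem 4.2 (Deterministic flooding).** Assume (A1)–(A2). For every $n$ with $2\le n\le|V|$, the deterministic planner visits $v_1,\dots,v_n$ within $O(n\log^7n)$ moves.

The constants are absolute, and neither planner needs to know $n$. The proofs are in Appendix A.

**Traps and goals.** Suppose the agent starts in a component $B\ne V$ of a sublevel set of $c$. The flood lists $B$ and then its cheapest outside neighbour. Both theorems therefore bound the time to visit the lowest exit of the trap, with $n=|B|+1$. Taking $n$ to be the index of the goal bounds the whole journey, through any sequence of traps.

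**Heaps.** On a binary heap, the flood lists vertices in increasing order of cost. We may truncate the heap at depth $n$ and simulate (A2) at constant overhead. Both bounds therefore hold for explorable heap selection with unrestricted memory.

| | Graphs | Memory | Overhead per state |
|---|---|---|---|
| Karp et al., deterministic | heaps | polylogarithmic | $\exp(O(\sqrt{\log n}))$ |
| Borst et al., randomised | heaps | logarithmic | $O(\log^3n)$ |
| Theorem 4.2, deterministic | all | unrestricted | $O(\log^7n)$ |
| Theorem 4.1, randomised | all | unrestricted | $O(\sqrt{\log n\log\log n})$ |

**Why a square root.** Descents are the epochs that may make almost no progress. If the pocket at Step 4 has at most $2^Ls$ vertices, the long shot commits $\Omega(\pi s)$ of them in expectation. If it is larger, the frontier left behind is not needed for a long time, and each vertex is charged at only $O(k/L)$ scales. An epoch costs $O(\ell s)$ moves apart from recursion. The overhead is thus $O(\ell(1/\pi+k/L))=O(\sqrt{k\ell})$.

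## 5 Limitations

**Tightness.** Visiting $n$ states takes at least $n-1$ moves. We do not determine whether linear travel is possible on all graphs, and we have not optimised the exponent $7$.

**Model.** The results concern a discrete, reversible environment with exact state recognition. They do not cover aliased latents or stochastic dynamics, and they are not a guarantee for EKR itself.

**Resources.** The planners store the explored graph, and Step 1 solves a Steiner tree problem exactly. The constants are large, and we report no experiments.

## 6 Conclusion

In a reversible environment with recognisable states, memory lets an agent escape any trap in time nearly linear in its volume. The depth of the trap and the cycles of the environment play no role in the bound. With randomisation, physically following best-first search costs less than a logarithmic factor.

## References

- Borst, S., Dadush, D., Huiberts, S., and Kashaev, D. A nearly optimal randomized algorithm for explorable heap selection. IPCO, 2023. arXiv:2210.05982.
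- Bouchard, S., Dieudonné, Y., Labourel, A., and Pelc, A. Almost-optimal deterministic treasure hunt in arbitrary graphs. arXiv:2010.14916, 2020.
- Doran, J. and Michie, D. Experiments with the Graph Traverser program. *Proc. Royal Society A*, 294, 1966.
- Felner, A., Stern, R., Ben-Yair, A., Kraus, S., and Netanyahu, N. PHA*: Finding the shortest path with A* in an unknown physical environment. *JAIR*, 21, 2004.
- Floyd, R. and Rivest, R. Expected time bounds for selection. *Communications of the ACM*, 18, 1975.
- Frederickson, G. and Johnson, D. The complexity of selection and ranking in X+Y and matrices with sorted columns. *JCSS*, 24, 1982.
- Helmert, M., Lattimore, T., Lelis, L., Orseau, L., and Sturtevant, N. Iterative budgeted exponential search. IJCAI, 2019.
- Karp, R., Saks, M., and Wigderson, A. On a search problem related to branch-and-bound procedures. FOCS, 1986.
- Korf, R. Real-time heuristic search. *Artificial Intelligence*, 42, 1990.
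- Luby, M., Sinclair, A., and Zuckerman, D. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 47, 1993.
- Wilkinson, D. and Willemsen, J. Invasion percolation: a new form of percolation theory. *J. Physics A*, 16, 1983.
- Zhao, Y., Yang, B., Wang, R., Guo, H., Yang, F., Ling, B. W.-K., and Zang, Z. Escaping latent traps by remembering: Training-free episodic kernel repulsion for world-model planning. arXiv:2611.22470, 2026.

## Appendix A Theoretical analysis

### A.1 Commits and rounds

**Lemma A.1 (Commits).** Let $F'\subseteq F$.

(a) $B_\theta(F')$ is the longest prefix of the flood of $(X,F')$ in which all costs are below $\theta$. In particular, $|B_\theta(F')|\ge b$ if and only if $\theta(F',b)<\theta$.

(b) Committing a pocket or a prefix deletes its vertices from the flood and leaves the rest of the order unchanged.

(c) If $\Lambda$ is the $b$-list of $F'$ and $\theta=\theta(F',b)<\infty$, then $B_\theta(F)\cup\Lambda$ is a prefix of the flood of $(X,F)$.

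*Proof.* While some frontier vertex is cheaper than $\theta$, the flood takes such a vertex. Any new frontier vertex cheaper than $\theta$ lies in the same component of the sublevel graph. This proves (a). It also shows that omitting whole components does not change the relative order within the others.

Part (b) is immediate for prefixes. A pocket consists of whole components, and its new frontier vertices cost at least $\theta$. Hence the order within the rest of $B_\theta(F)$ is unchanged. Once $B_\theta(F)$ is exhausted, the two configurations coincide.

For (c), let $p\in\Lambda$ have cost $\theta$. By (a), the part of $\Lambda$ before $p$ is $B_\theta(F')$. So once $B_\theta(F)$ is taken, $p$ is on the frontier and is cheapest there. Both floods then continue through the sublevel components adjacent to $p$ that they have not yet taken. The flood of $(X,F)$ omits some whole components, so the remaining vertices of $\Lambda$ come next. ∎

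By this lemma, every advance commits a prefix.

Whenever the bound $U$ is set, call the set $B_U(F)$ at that moment its *window*. The window is a prefix of the remaining flood. It has at least $q$ vertices, unless it is the entire remaining flood. While $U$ is in force, all commits lie in the window, and $B_U(F)$ is its uncommitted part. In particular, $a=0$ means that the whole window is committed.

**Lemma A.2 (One round).** Suppose a round of rank $r$ changes the number of groups from $a$ to $a'$.

(a) A cut has $a'\le r-1$.

(b) An advance with $\theta=U$ has $a'=0$.

(c) For any other advance there is an integer $g\in[1,r]$ such that at least $gb$ vertices are committed and $a'\le a-r+g$.

*Proof.* In a cut, each group of rank at least $r$ has $\theta_j\ge\theta$, so it passes its test and loses all its active seeds. New frontier vertices cost at least $\theta$ and are inactive. This proves (a). Part (b) is immediate.

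For (c), consider the $r$ groups of lowest rank. If $\theta_j<\theta$, the list of group $j$ lies in $B_\theta(F)$ and is committed. If $\theta_j=\theta$, group $j$ is joined through committed vertices to the vertex of cost $\theta$, and hence to group $i$, whose list is committed.

These $r$ groups therefore lie in some number $g$ of components of the new core. Each such component contains at least $b$ newly committed vertices. Every new group contains the body of an old group, so $a'\le(a-r)+g$. ∎

### A.2 The deterministic planner

**Proposition A.3.** If $m\le2^k$, the deterministic planner solves Flood$(T,X,F,m)$ in $O(k^7(m+|T|))$ moves.

*Proof.* **Correctness.** A stage must visit the first $q$ vertices of its flood. If $M\ge q$, the prefix commits include all of them that were not committed in pockets. If $a=0$, the window and all earlier vertices are committed. If $a=1$, the flood of the remaining group agrees with the full flood on $B_U(F)$. The last call then visits either the next $q-M$ vertices or the rest of the window.

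**Rounds.** Call a round *shrinking* if $a'\le(1-1/k)a$. Initially $a\le q$, so there are $O(k^2)$ shrinking rounds. By Lemma A.2 and the choice of rank, every other round is an advance with

$$g>r-a/k>(1-2/k)a .$$

It commits at least $(1-2/k)ab$ vertices. Since $ab\ge q/(2k^3)$, a stage has $O(k^3)$ rounds.

Sweeps use $T$ together with the vertices committed by advances. Each round therefore makes $O(|T|+q)$ moves outside recursive calls.

**Recursion.** In a round with $b\ge2$, the recursive calls have total length $ab\le q/k^3$. Shrinking rounds and the last round contribute $O(q/k)$. The other rounds contribute at most $\min(M,q)/(1-2/k)$. The final call has length $q-M$, if it is made.

Thus the recursive lengths of a stage sum to $(1+O(1/k))q$. The bodies used in a round have total size at most $2q$, so the sets $T$ passed to recursive calls have total size $O(k^3q)$.

Each recursive length is at most $2m/3$, so the recursion has depth at most $2k$. At any positive depth, the lengths sum to at most $(1+O(1/k))^{2k}m=O(m)$, and the sets $T$ have total size $O(k^3m)$. Calls at that depth make $O(k^6m)$ moves of their own. The top call makes $O(k^3(m+|T|))$. Summing over depths proves the claim. ∎

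Summing over $m=1,2,4,\dots$, up to the first power of two that is at least $n$, proves Theorem 4.2.

### A.3 Compression

**Lemma A.4.** Let $s\le2^{k+2}$. Compression makes $O(\ell s)$ expected moves. On return:

- the window of $U$ has at least $q$ vertices;
- $Q$ is a committed prefix with $|Q|<q$;
- $|Y|\le|Q|+s/k$;
- there are at most $8k^{12}+1$ groups.

*Proof.* The case $s<k^{12}$ is immediate, so assume $s\ge k^{12}$. There are at most $k$ cell lengths and fewer than $8k^{12}$ top cells.

The window is $B_{\theta^+}(F)$, taken before $Q$ is committed. It has at least $q$ vertices because $\theta^+$ is high. The claims about $Q$ hold because $\theta^-$ is low, and the bound on $|Y|$ is enforced in Step 5. It remains to bound the cost and the number of groups.

**Cost of one trial.** By Proposition A.3, computing the sampled candidates takes

$$O(s)+\sum_{\rho\le\rho_0}k^3\cdot O(k^7\cdot k^2\rho)=O(s)$$

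moves. There are at most $k^6$ sampled candidates, so binary search uses $O(\ell)$ sweeps of cost $O(s)$. The lengths of the leaves sum to $4s$, so pruning is one further sweep of cost $O(s)$.

**Few leaves fail.** Call a cell *exceptional* if one of its candidates lies strictly between $\theta^-$ and $\theta^+$. An exceptional cell has a low candidate above every sampled low candidate, or a high candidate below every sampled high candidate.

Compare a further uniform cell of length $\rho$ with the $k^3$ samples of that length. By exchangeability, each of these two events has probability at most $1/(k^3+1)$. The expected number of exceptional cells of length $\rho$ is thus at most $(4s/\rho)(2/k^3)$.

A light leaf $D$ that is not exceptional passes its test. To see this, take the least $i$ with $i\rho>|Q_D|$, so that $i\le k^2$. The candidate $\theta(F_D,i\rho)$ is at least $\theta^-$ by Lemma A.1(a). It cannot equal $\theta^-$, because $D$ does not touch $p$. It is therefore at least $\theta^+$. Hence, before $Q$ is committed,

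$$|B_{\theta^+}(F_D)|<i\rho\le|Q_D|+\rho .$$

The pocket tested for $D$ lies in $B_{\theta^+}(F_D)\setminus Q_D$, so it has fewer than $\rho$ vertices.

Since $|\hat D|\le2\rho$, the sets $\hat D$ of failed leaves have expected total size at most $16s/k^2$.

There are at most $q/(k^2\rho)$ centres of length $\rho$, because their sets $Q_D$ are disjoint subsets of $Q$. Their sets $\hat D$ have total size at most $2q/k$. By Markov's inequality, with probability at least $1/2$,

$$|Y\setminus Q|\le\frac{32s}{k^2}+\frac{s}{32k}+1\le\frac sk .$$

The expected number of trials is therefore at most two.

**Few groups remain.** Call a component of $G[Y]$ *rooted* if it contains $p$ or an entire top cell. There are at most $8k^{12}+1$ rooted components. We claim that for every $D\in\mathcal H$, some vertex of $F_D$ lies in a rooted component.

Argue by decreasing length. The claim is immediate if $D$ touches $p$. Otherwise, maximality gives a centre $D'$ of the same length such that $Q_D$ meets $Q_{D'}$. Both sets are unions of components of $G[Q]$. They therefore share a component, and it joins $F_D$ to $F_{D'}$.

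The connected set $\hat D'\subseteq Y$ contains $F_{D'}$. It is either a top cell or a longer cell of $\mathcal H$, so by induction it lies in a rooted component. This proves the claim.

It follows that every set $\hat D$ placed in $Y$ lies in a rooted component. Any unrooted component of $G[Y]$ is therefore a component $Z$ of $G[Q]$.

Such a $Z$ contains an originally active vertex $f$. The leaf of $f$ did not fail, since otherwise $f$ would lie in a rooted component. Nor is it a heavy leaf, since a heavy leaf has $f$ as its only assigned vertex and the claim would apply. So the leaf passed its test, and $Z$ has no active neighbour.

Finally, each remaining active vertex is adjacent to $Q$, or was assigned to a heavy or failed leaf. In every case $Y$ covers it. All groups are therefore rooted components. ∎

### A.4 The random race

**Lemma A.5.** The race in Step 3 has $O(\ell)$ rounds in expectation. Let $\mu^-$ be the value of $\mu$ before its last round, or $0$ if there is no round. Summing over rounds with $b\ge2$,

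$$\mathbb E\sum b\le0.872\,\mathbb E\mu^-,\qquad \mathbb E\sum|\text{chosen body}|\le200\,\mathbb E\sum b .$$

*Proof.* Before every round, $|Y|\le\mu<3q$. Given the past, the values $\theta_j$ are fixed by (A3), so the rank $r$ is uniform on $\{1,\dots,a\}$.

Call the rank *small* if $r-1<a/4$, *large* if $r-1>7a/8$, and *middle* otherwise. Since $a\ge2$,

$$\Pr[\text{small}]\le\tfrac12,\qquad \Pr[\text{large}]\le\tfrac18 .$$

In this proof, call a round *shrinking* if $a'\le7a/8$. By Lemma A.2, a round that is neither shrinking nor of large rank is an advance with $g>r-a/8$. It commits at least $b$ vertices. If its rank is middle, then $g>1+a/8$, so it commits at least $\max(2b,ab/8)$ vertices.

**Rounds.** By Lemma A.4 there are $O(\ell)$ shrinking rounds. Since $ab\ge\mu/200$, any other round of middle rank multiplies $\mu$ by at least $1+1/1600$. As $s/k\le\mu<3q$, this happens $O(\ell)$ times. Each round has middle rank with probability at least $3/8$, which proves the first claim.

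**Lengths.** Give a round the value $2b$ if it is shrinking. Otherwise give it the smaller of $2b$ and its increase in $M$. Given the past, its expected value is at least

$$b\,\big(2-\Pr[\text{small}]-2\Pr[\text{large}]\big)\ge\tfrac54b .$$

Now consider only rounds with $b\ge2$, which satisfy $b\le\mu^-/(100a)$. Over shrinking rounds, $a$ decreases geometrically and is at least $2$, so $\sum1/a\le4$. Their total value is at most $0.08\mu^-$.

The non-shrinking rounds before the last have total value at most $\mu^-$. The last round has value at most $0.01\mu^-$. Thus $\tfrac54\mathbb E\sum b\le1.09\,\mathbb E\mu^-$.

**Bodies.** Bodies are single vertices or disjoint subsets of $Y$. The chosen body has expected size at most

$$1+\mu/a\le1+100(b+1)\le200b .\qquad∎$$

### A.5 The total scale

Fix one call of the randomised planner. Number the vertices by their *position* in its initial flood, and call the first $m$ *wanted*. If the flood is shorter, decrease $m$. Write $W=m+|T|$.

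**Lemma A.6.** Every scale is at most $\max(64,4W)$. Summing over all epochs of the call,

$$\mathbb E\sum s=O\big(W\sqrt{k/\ell}\big).$$

*Proof.* For a *horizon* $h\le m$, let $\Gamma_h$ be the least size of a connected visited set that contains the anchor and covers all frontier vertices of position at most $h$. Initially $\Gamma_h\le|T|$.

**Growth.** An epoch increases $\Gamma_h$ by at most the number of wanted vertices it commits.

Indeed, suppose a committed component $Z$ of a pocket creates a frontier vertex of position at most $h$. That vertex comes after all of $Z$, by Lemma A.1. So $Z$ is wanted and contains a frontier vertex that was already covered, and we may add $Z$ to the covering set.

Prefixes are handled in the same way, one vertex at a time. A new anchor is the first vertex of the remaining flood, so it can be added too. In particular, $\Gamma_m\le W$ throughout.

**Ascents.** After an ascent that does not end the call, the next vertex of the flood is the one of cost $K$. Suppose its position is at most $h$. Then so are the positions of all cheaper vertices of the old frontier. The choice of $S$ therefore gives

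$$\Gamma_h>s\quad\text{before the ascent.}\tag{1}$$

Taking $h=m$ proves the bound on the scale.

An ascent raises the scale by $3s$, and any other epoch lowers it by less than $s$. It therefore suffices to sum $s$ over epochs that are not ascents. We may also omit the last epoch, whose scale is $O(W)$.

**Productive epochs.** Consider an epoch that is neither an ascent nor a descent. Either $M\ge q$, or its whole window is committed. Since the call continues, it has committed at least $q$ wanted vertices. A descent at scale $64$ also commits $q=1$ wanted vertex. The scales of all these epochs sum to at most $64m$.

It remains to treat descents with $s>64$. Put $x=|B_U(F)|$ at Step 4. A descent has $x>s$.

**Short pockets.** Consider the epochs that reach Step 4 with $s<x\le2^Ls$ and with $B_U(F)$ entirely wanted. This condition is determined before $J$ is drawn.

With probability at least $\pi s/(2x)$, the long shot succeeds and commits $x$ wanted vertices. Each wanted vertex is committed only once. The scales of these epochs therefore have expected sum at most $2m/\pi$.

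**Long pockets.** Assign every remaining descent a *block length* $\Delta\ge s$, as follows.

- If $B_U(F)$ contains an unwanted vertex, take $\Delta=64+4W$.
- Otherwise $2^Ls<x\le m$. Take $\Delta$ to be the least power of $2^L$ that is at least $s$. Then $\Delta<x$.

At most $k/L+2$ block lengths occur. Fix one of them. At each time, let $t$ be the first uncommitted position, and put

$$h=\min\{m,\ \Delta\lceil t/\Delta\rceil\},\qquad \sigma=\min\{\Delta,\ \max(s,4\Gamma_h)\}.$$

Initially $\sigma\le64+4|T|$. The horizon changes in at most $m/\Delta$ epochs. These epochs raise $\sigma$ by at most $m$ in total, and the descents among them that are assigned to $\Delta$ have total scale at most $m$.

Now consider epochs in which $h$ is constant. Each raises $\sigma$ by at most four times the number of wanted vertices it commits. This follows from the growth bound, together with (1) for ascents. The total increase is at most $4m$.

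Suppose such an epoch is a descent assigned to $\Delta$. At Step 4, every uncommitted vertex of position at most $h$ lies in $B_U(F)$. In the first case above, this is because $B_U(F)$ is a prefix that extends beyond position $m$. In the second, it is because there are at most $\Delta<x$ such vertices.

All frontier vertices within the horizon are therefore seeds of the single remaining group, whose body has fewer than $3q$ vertices. Adding the new anchor gives $\Gamma_h\le4q=s/16$ after the epoch. So $\sigma$ falls from at least $s$ to at most $s/4$.

Since $\sigma\ge0$, the descents assigned to $\Delta$ have total scale $O(W)$. Combining all cases,

$$\mathbb E\sum s=O\big(W(1+1/\pi+k/L)\big)=O\big(W\sqrt{k/\ell}\big).\qquad∎$$

### A.6 Proof of Theorem 4.1

We show that a call with $m+|T|\le2^k$ makes at most

$$A\,(10^4m+|T|)\tag{2}$$

expected moves, where $A=O(\sqrt{k\ell})$ is chosen below. The proof is by induction on $W=m+|T|$.

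A recursive call from a race has $b\ge2$, which forces $s>64$. By Lemma A.6, it then satisfies

$$b+|\text{body}|\le4q=s/16\le W/4,$$

so the induction hypothesis applies. The call that made it stops only when its wanted vertices are committed, so its output is correct.

**Moves outside these calls.** Sweeps use $S$, the vertices active at the start of the epoch, $Q$, $p$, and the vertices committed by advances. Together these form a connected set of size $O(s)$.

Selection takes $O(s)$ moves, and so does each round. Compression takes $O(\ell s)$ in expectation, by Lemma A.4. There are $O(\ell)$ expected rounds, by Lemma A.5. The long shot takes $O(\ell s)$ in expectation, because

$$\mathbb E\,2^J\le1+\pi L=1+\ell .$$

Each change of anchor adds $O(s)$ to the final walk back. By Lemma A.6, all these moves total at most $c_1\sqrt{k\ell}\,W$ in expectation, for an absolute constant $c_1$.

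**Moves inside these calls.** By (2) and Lemma A.5, the recursive calls of one epoch cost at most

$$A\,(10^4+200)\cdot0.872\,\mathbb E\mu^-\le9000A\,\mathbb E\mu^-$$

in expectation.

Apart from the term $s/k$, the quantity $\mu^-$ counts vertices committed as prefixes before the last round. The call was still unfinished at that point, so these vertices are wanted. Hence, over all epochs,

$$\mathbb E\sum\mu^-\le m+\frac1k\,\mathbb E\sum s\le m+\frac{c_2W}{\sqrt k}$$

for an absolute constant $c_2$.

Set $A=2c_1\sqrt{k\ell}$, and take $k_0\ge(18000c_2)^2$. The total expected cost is at most

$$\tfrac12AW+9000Am+\tfrac12AW\le A(10^4m+|T|),$$

which is (2).

At the top level, $|T|=1$ and $k=\max\{k_0,\lceil\log_2(m+1)\rceil\}$. Summing (2) over $m=1,2,4,\dots$, up to the first power of two that is at least $n$, gives $O(n\sqrt{\log n\log\log n})$. ∎
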